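# Coherence of Value-at-Risk in multivariate heavy-tailed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether Value-at-Risk is subadditive on linear portfolios in the stable-like and $t$-like models of Marinelli, d'Addona and Rachev, uniformly in the number of risk factors. Let $\alpha>1$ be a lower bound for the tail indices and $\rho$ an upper bound for the squared multiple correlations of the Gaussian component. There is an explicit function $\kappa$ with the following property. If $\rho\kappa(\alpha)<1$, Value-at-Risk is exactly subadditive above a confidence level that does not depend on the dimension. If $\rho\kappa(\alpha)>1$, no such level exists, and the worst relative violation at level $\beta$ has order $1/|\log(1-\beta)|$. For unrestricted correlations the critical tail index is approximately $2.895$. In the corresponding copula models the worst violation does not even tend to zero.

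## 1 Introduction

This paper asks when Value-at-Risk (VaR) is a coherent risk measure, in the sense of [1], for dependent risk factors with different indices of tail thickness. We consider the four families studied by Marinelli, d'Addona and Rachev [15]. The stable-like and $t$-like laws multiply each coordinate of a Gaussian vector by its own random scale. The meta-stable and meta-$t$ laws change the marginals of an elliptical vector. All four abandon elliptical symmetry, which is the usual guarantee that merging two portfolios does not increase their total VaR.

Let us recall what is known. Subadditivity holds at all levels above $1/2$ for elliptical laws [7] and for symmetric log-concave laws and certain other convex measures [2]. For independent, identically distributed risks there are exact majorization results [11]. In optimization, convexity above a threshold level is called eventual convexity, and it has been studied for elliptical and generalized hyperbolic laws [12, 16]. Those laws are driven by a single radial or mixing variable.

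For general heavy tails the theory is asymptotic. Under multivariate regular variation with index larger than one, VaR is subadditive in the limit as the level tends to one [5, 6, 14]. See [3] for heterogeneous tails, and [4] for the opposite behavior when means are infinite. These results suggest that one is the critical tail index. However, they concern a fixed law, and do not provide one level at which the inequality holds exactly for all pairs of portfolios.

Our contributions are as follows. For the stable-like and $t$-like models we find the boundary, in terms of tail index and correlation, of the region where such a level exists independently of the dimension. Outside this region we find the exact order of the worst violation (§2). In particular, there is a single level above which VaR is coherent for every $t$-like law with at least three degrees of freedom in each coordinate. The same statement with $2.8$ in place of three is false. The proof rests on two estimates (§3) and is given in §4. In §5 we show that the meta-stable and meta-$t$ models behave worse, already in dimension two.

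We end with some notation. The Euclidean norm and scalar product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$, and $H[v]=\langle Hv,v\rangle$ for a symmetric matrix $H$. We write $\mathbb E[\xi;B]$ for $\mathbb E[\xi 1_B]$, and a prime on a random variable denotes an independent copy. The variable $Z$ is standard normal, with density $\varphi$ and absolute moments $\mu_s=\mathbb E|Z|^s$.

## 2 Multivariate stable-like and $t$-like risk factors

### 2.1 Description of the models

Let $G\sim N(0,Q)$, where $Q$ is a $d\times d$ correlation matrix, and set
$$X_i=S_iG_i,\qquad i=1,\dots,d. \tag{1}$$
The scales $S_i>0$ are independent of each other and of $G$.

- In the *$t$-like* model, $\nu_i/S_i^2$ is $\chi^2$-distributed with $\nu_i$ degrees of freedom. We allow $\nu_i=\infty$, meaning $S_i=1$.
- In the *stable-like* model, $\mathbb E e^{-\lambda S_i^2}=\exp(-\lambda^{\alpha_i/2})$.

Thus $X_i$ is a Student or a symmetric $\alpha_i$-stable variable. Deterministic scale parameters can be absorbed in the portfolio weights.

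Let $e_1,\dots,e_d$ be the columns of $Q^{1/2}$, which are unit vectors. Let $\rho_i$ be the squared length of the projection of $e_i$ on the span of the other $e_j$. This is the $R^2$ of the regression of $G_i$ on the other coordinates. If $Q$ is invertible, $\rho_i=1-1/(Q^{-1})_{ii}$.

For $\beta\in\,]1/2,1[$, let $\mathrm{VaR}_\beta(w)$ be the $\beta$-quantile of the loss $\langle w,X\rangle$. Define $D_\beta(X)$ as the least $D\in[0,\infty]$ such that
$$\mathrm{VaR}_\beta(w+\tilde w)\le(1+D)\big(\mathrm{VaR}_\beta(w)+\mathrm{VaR}_\beta(\tilde w)\big)\qquad\forall\, w,\tilde w\in\mathbb R^d.$$
The other axioms of [1] always hold for VaR, so it is coherent on linear portfolios exactly when $D_\beta(X)=0$.

### 2.2 The main result

For $\alpha>1$ put
$$\kappa(\alpha)=\frac{2\alpha^2}{\alpha^2-1}\left(\frac{\Gamma(\alpha/2+1)}{\Gamma((\alpha+1)/2)}\right)^2-\alpha .$$

**Theorem 1.** *Fix $\alpha>1$ and $\rho\in[0,1]$. Let $\mathcal M$ be one of the following classes, in which the dimension is arbitrary and $\max_i\rho_i\le\rho$:*

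- *all $t$-like vectors with $\nu_i\in[\alpha,\infty]$;*
- *all stable-like vectors with $\alpha_i\in[\alpha,\bar\alpha]$, where $\alpha\le\bar\alpha<2$ is fixed.*

*Let $D_\beta(\mathcal M)=\sup_{X\in\mathcal M}D_\beta(X)$. There are $\beta_0<1$ and $c,C>0$, depending only on $\mathcal M$, such that for every $\beta\in[\beta_0,1[$:*

*(i) $D_\beta(\mathcal M)\le C/|\log(1-\beta)|$;*

*(ii) if $\rho\kappa(\alpha)<1$, then $D_\beta(\mathcal M)=0$;*

*(iii) if $\rho\kappa(\alpha)>1$, then $D_\beta(\mathcal M)\ge c/|\log(1-\beta)|$.*

Some rounded values of the critical squared correlation are:

| $\alpha$ | 1.2 | 1.5 | 1.7 | 2 | 2.5 | 3 |
|---|---|---|---|---|---|---|
| $1/\kappa(\alpha)$ | 0.22 | 0.45 | 0.57 | 0.72 | 0.89 | 1.02 |

The equation $\kappa=1$ has a unique root $\nu_*\approx2.895$, with $\kappa>1$ to its left and $\kappa<1$ to its right (Remark 3). Hence no restriction on $Q$ is needed when $\alpha>\nu_*$. Note that $\kappa(3)=81\pi/64-3<1$.

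### 2.3 The exceedance probability

For the upper bounds we use only the following property of the scales. We call $S>0$ *$(\alpha,K)$-regular* if there are $m,\sigma\ge0$ such that:

**(R1)** outside $[m-\sigma,m+\sigma]$ the law of $S$ has a density $p$, and both functions $x\mapsto x^{1+\alpha}p(m\pm x)$ are nonincreasing on $]\sigma,\infty[$;

**(R2)** $\mathbb P(|S-S'|\ge\sigma/K)\ge1/K$ and $\mathbb P(S\ge m/K)\ge1/K$.

A change of variable in (R1) gives
$$\mathbb P(|S-m|>L\sigma)\le L^{-\alpha},\qquad L\ge1. \tag{2}$$
In Appendix A we check that, for each $\alpha'\in\,]1,\alpha[$, all scales occurring in $\mathcal M$ are $(\alpha',K)$-regular with a common $K$.

Put $Y(w)=\sum_iw_iS_ie_i$ and $\psi(R)=\mathbb P(R|Z|>1)$. Conditioning on the scales gives
$$T(w):=\mathbb P(|\langle w,X\rangle|>1)=\mathbb E\,\psi(|Y(w)|).$$
Throughout, $\varepsilon=2(1-\beta)$. By symmetry, $\mathrm{VaR}_\beta(w)=\inf\{q>0:T(w/q)\le\varepsilon\}$. So $D_\beta(X)=0$ whenever the set $\{T\le\varepsilon\}$ is convex.

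The function $y\mapsto\psi(|y|)$ is smooth with bounded gradient. Its Hessian is
$$H(y)[V]=2z^3\varphi(z)\Big(|V|^2+(z^2-3)\big\langle V,y/|y|\big\rangle^2\Big),\qquad z=1/|y|, \tag{3}$$
with $H(0)=0$. It is positive definite for $0<|y|<1/\sqrt2$. It is also Lipschitz and satisfies $\|H(y)\|\le C(1+|y|)^{-3}$, with absolute constants.

Suppose the scales are $(\alpha,K)$-regular with $\alpha>1$. They are integrable by (2), so $T$ is $C^1$. Set
$$T''(w;v)=\mathbb E\,H(Y(w))[Y(v)].$$
Integrating first in $S_i$ and using (R1), one sees that $\mathbb E\,S_i^2(1+|Y(w)|)^{-3}$ is bounded when $w_i$ stays away from zero. Consider a segment with direction $v$ on which no coordinate vanishes. By Fubini's theorem, the derivative of $T$ along it is absolutely continuous, with derivative $T''(\cdot\,;v)$.

## 3 Two estimates

### 3.1 One large jump

Fix $\alpha>1$. For a unit vector $e$, a vector $V$, $b\in\mathbb R$ and $u\in\,]0,\infty]$, let
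$$F_u(V,b)=\int_0^uH(xe)[V+bxe]\,x^{-1-\alpha}\,dx,\qquad a=\langle V,e\rangle .$$
Substituting $z=1/x$ in (3) and using $\mu_{s+2}=(s+1)\mu_s$, we get
$$F_\infty(V,b)=\mu_{\alpha+2}\big(|V|^2+\alpha a^2\big)+2\alpha\mu_{\alpha+1}\,ab+(\alpha-1)\mu_\alpha\, b^2. \tag{4}$$
Since $\mu_{\alpha+1}/\mu_\alpha=\sqrt2\,\Gamma(\alpha/2+1)/\Gamma((\alpha+1)/2)$, it follows that
$$\min_bF_\infty(V,b)=\mu_{\alpha+2}\big(|V|^2-\kappa(\alpha)a^2\big). \tag{5}$$
Here $b$ will be the relative change of the position whose scale is large, and $V$ the change in the rest of the portfolio. The classical condition $\alpha>1$ makes the coefficient of $b^2$ positive. The threshold in Theorem 1 comes from the mixed term.

**Lemma 2.** *If $(V,b)\ne0$ and $F_\infty(V,b)\ge0$, then $F_u(V,b)>0$ for all $0<u<\infty$.*

*Proof.* The integrand equals $g(x)\omega(x)$, where
$$g(x)=|V|^2-a^2+(x^{-2}-2)(a+bx)^2,\qquad\omega(x)=2x^{-4-\alpha}\varphi(1/x).$$
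Let $x_0=1/\sqrt2$. The claim is clear if $a=b=0$ or $u\le x_0$. Otherwise set $x_1=\max(x_0,-a/b)$, with $x_1=\infty$ when $b=0$.

If $x_0<u\le x_1$, then $(a+bx)^2$ is nonincreasing on $]0,u]$ and nonzero at $x_0$. Hence
$$F_u\ge(a+bx_0)^2\int_0^u(x^{-2}-2)\,\omega\,dx\ge(a+bx_0)^2\int_0^\infty(x^{-2}-2)\,\omega\,dx>0,$$
since the last integral equals $(\alpha+1)\mu_{\alpha+2}$.

On $[x_1,\infty[$ the function $g$ is strictly decreasing. For $u>x_1$ we therefore have either $g(u)\ge0$ and $F_u\ge F_{x_1}>0$, or $g(u)<0$ and $F_u>F_\infty\ge0$. ∎

*Remark 3.* For $\gamma>\alpha$, the form $F_\infty$ with index $\gamma$ equals $(\gamma-\alpha)\int_0^\infty F_u\,u^{\alpha-\gamma-1}du$. Taking $V=e$, Lemma 2 and (5) show that $\kappa(\alpha)\le1$ implies $\kappa(\gamma)<1$. Since $\kappa(1+)=\infty$ and $\kappa(3)<1$, the assertions about $\nu_*$ follow.

We need a version that is stable under perturbations. For $\theta>0$ and $u\in[\theta,\infty]$, let
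$$F_{y,u}(V,b)=\int_{\theta/2}^uH(y+xe)[V+bxe]\,x^{-1-\alpha}\,dx .$$
The decay of $H$ gives
$$\sup_y\int_{\theta/2}^\infty\|H(y+xe)\|\,(1+x^2)\,x^{-1-\alpha}\,dx\le C(\alpha,\theta). \tag{6}$$

**Lemma 4.** *There are $r,\theta_0\in\,]0,1/10]$, depending only on $\alpha$ and $\rho$, with the following property. For each $\theta\in\,]0,\theta_0]$ there is $c=c(\alpha,\rho,\theta)>0$ such that*
$$F_{y,u}(V,b)\ge c\,(|V|^2+b^2)$$
*whenever $|y|\le r$, $u\in[\theta,\infty]$, and one of the following holds:*

*(a) $V=0$ or $b=0$;*

*(b) $\rho\kappa(\alpha)<1$ and $|\langle V,e\rangle|\le\sqrt\rho\,|V|+2r|b|$.*

*Proof.* Only three vectors are involved, so we may work in $\mathbb R^3$ with $e$ fixed. Let $\mathcal K_r$ be the compact set of pairs with $|V|^2+b^2=1$ that satisfy (a) or (b). These sets decrease to $\mathcal K_0$ as $r\downarrow0$.

By (4) and (5), $F_\infty>0$ on $\mathcal K_0$. By Lemma 2 and compactness, $F_u$ is bounded away from zero on $[1/2,\infty]\times\mathcal K_0$. This remains true if the lower limit of integration is raised from $0$ to a small $\theta_0$. By continuity there is then $r\le1/10$ such that
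$$\int_{\theta_0}^uH(y+xe)[V+bxe]\,x^{-1-\alpha}dx>0\qquad\text{for }|y|\le r,\ u\in[1/2,\infty],\ (V,b)\in\mathcal K_r .$$
For $x\le1/2$ we have $|y+xe|<1/\sqrt2$, so there the integrand is nonnegative and vanishes for at most two values of $x$. Thus $F_{y,u}>0$ on $\mathcal K_r$ for all $u\in[\theta,\infty]$ and $|y|\le r$. Compactness gives $c$. ∎

### 3.2 Many small jumps

In high dimension, many small fluctuations of the scales may be a more likely cause of a large $|Y(w)|$ than one large jump. The next lemma handles this case without computing any large deviation rate.

**Lemma 5.** *Let $t>0$, and let $(\xi_i,\zeta_i)$, $i\le n$, be independent centered square-integrable pairs of random vectors with $|\xi_i|\le t/150$. Put $Y=y+\sum\xi_i$ and $V=v+\sum\zeta_i$, with $y,v$ deterministic. If $\mathbb E|Y|^2\le t^2/2$, then*
$$\mathbb E\big[|V|^2;|Y|>20t\big]\le1520\;\mathbb P(|Y|>t)\;\mathbb E\big[|V|^2;|Y|>t/150\big].$$

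*Proof.* Write $p=\mathbb P(|Y|>t)$ and $W=\mathbb E[|V|^2;|Y|>t/150]$. It suffices to prove
$$\mathbb E\big[|V|^2;|Y|>20t\big]\le80\,p^2\,\mathbb E|V|^2,\qquad p\,\mathbb E|V|^2\le19\,W. \tag{7}$$

For the first inequality we adapt the stopping argument of Hoffmann-Jørgensen [10]. Let $M_k=\sum_{i\le k}\xi_i$. We have $|y|\le t$ and $\mathbb P(|M_n-M_k|>t)\le1/2$, so Ottaviani's inequality [13] gives
$$\mathbb P\big(\max_k|M_k|>3t\big)\le2\,\mathbb P(|M_n|>2t)\le2p .$$
Let $\tau_0=0$, and let $\tau_j$ be the first $k>\tau_{j-1}$ with $|M_k-M_{\tau_{j-1}}|>6t$, or $\infty$ if there is none. Given the past up to a finite $\tau_{j-1}$, the time $\tau_j$ is finite with probability at most $2p$. Moreover $|Y|>20t$ implies $\tau_3<\infty$.

On $\{\tau_3<\infty\}$ write $V=v+\Delta_1+\dots+\Delta_4$, by cutting $\sum\zeta_i$ at $\tau_1,\tau_2,\tau_3$. By optional stopping, each block has conditional second moment at most $\sum\mathbb E|\zeta_i|^2$ given the past at its start. For each block, at least two of the three passages take place outside it. Successive conditioning therefore gives
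$$\mathbb E\big[|\Delta_j|^2;\tau_3<\infty\big]\le(2p)^2\sum_i\mathbb E|\zeta_i|^2 .$$
Also $\mathbb P(\tau_3<\infty)\le(2p)^2$. Since $|V|^2\le5(|v|^2+\sum_j|\Delta_j|^2)$, the first inequality in (7) follows.

For the second, take independent copies $(\xi_i',\zeta_i')$ and independent random signs $\epsilon_i$. Set
$$Y_\pm=\tfrac12(Y+Y')\pm\tfrac12\sum_i\epsilon_i(\xi_i-\xi_i'),$$
and define $V_\pm$ in the same way. Both pairs $(Y_\pm,V_\pm)$ have the law of $(Y,V)$, and
$$V'=V_++V_--V. \tag{8}$$
Condition on everything but the signs, on the event $B=\{|Y|>t,\ |Y'|\le t/2\}$. There $h:=|Y+Y'|/2\ge t/4$. Let $R$ be the component of $\frac12\sum\epsilon_i(\xi_i-\xi_i')$ in the direction of $Y+Y'$. Then $|Y_\pm|\ge\big|h-|R|\big|$, and $R$ is a Rademacher sum with coefficients at most $t/150$ in absolute value. Let $s^2$ be its variance.

We claim that $\big|h-|R|\big|\le t/150$ has probability at most $1/2$. If $s\le h/3$, this event implies $|R|\ge h/2$, and Chebyshev's inequality gives the bound $4/9$. Otherwise $s>t/12$. By the Berry–Esseen theorem, the distribution functions of $R$ and $sZ$ differ by at most $t/(150s)$. Each of the two intervals in question then has probability at most $3t/(150s)<1/4$. This proves the claim.

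So both $|Y_\pm|$ exceed $t/150$ with conditional probability at least $1/2$, and (8) gives $\mathbb E[|V'|^2;B]\le2\cdot3\cdot3W$. Finally,
$$p\,\mathbb E|V|^2=\mathbb E\big[|V'|^2;|Y|>t\big]\le18W+\mathbb E\big[|V'|^2;|Y'|>t/2\big]\le19W.\qquad∎$$

## 4 Subadditivity at high confidence levels

In §§4.1–4.2 the scales are $(\alpha,K)$-regular, with parameters $m_i,\sigma_i$, and $\max_i\rho_i\le\rho$. We take $r,\theta_0$ from Lemma 4 and fix
$$t=r/40,\qquad\theta=\min(\theta_0,\,t/300).$$
The constants $c,C>0$ may change from line to line, but depend only on $(\alpha,K,\rho)$.

Call a portfolio $w$ *$\delta$-small* if $\mathbb P(|Y(w)|>\delta)\le\delta$. We write $o(1)$ for quantities that tend to zero with $\delta$, uniformly over dimensions, models and $\delta$-small portfolios. Since
$$\mathbb P(|Y(w)|>s)\le T(w)/\psi(s), \tag{9}$$
every $w$ with $T(w)\le\delta\psi(\delta)$ is $\delta$-small.

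### 4.1 Decomposition of the scales

Let $w$ be $\delta$-small, with $\delta$ small enough. Put $Y=Y(w)$ and $x_i=w_i(S_i-m_i)$.

Lévy's inequality [13] states that $\mathbb P(\max_i|U_i|>s)\le2\,\mathbb P(|\sum U_i|>s)$ for independent symmetric vectors $U_i$. Applied to $Y-Y'$, it gives
$$\mathbb P\big(\max_i|x_i-x_i'|>2s\big)\le4\,\mathbb P(|Y|>s). \tag{10}$$
Taking $s=\delta$ and using (R2), we obtain $|w_i|\sigma_i\le2K\delta$. By (2), $\max_i\mathbb E|x_i|=o(1)$. Also $|Y|\ge\sqrt{1-\rho}\,|w_i|S_i$, so (R2) gives
$$\max_i|w_i|m_i=o(1)\qquad\text{if }\rho<1. \tag{11}$$

For small $\delta$, the law of $x_i$ has density $|x|^{-1-\alpha}g_i^\pm(|x|)$ on $\{\pm x>\theta/2\}$, with $g_i^\pm$ nonincreasing and right-continuous. Let $\lambda_i$ be the measure with density $|x|^{-1-\alpha}g_i^\pm(\max(|x|,\theta))$ on the same half-lines, and let $\eta_i$ be its mass. It is dominated by the law of $x_i$, and agrees with it on $\{|x|>\theta\}$. Therefore
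$$\operatorname{law}(x_i)=(1-\eta_i)\operatorname{law}(\bar x_i)+\lambda_i,\qquad|\bar x_i|\le\theta, \tag{12}$$
where we take the $\bar x_i$ independent.

By monotonicity, $\lambda_i$ is a mixture of the measures $x^{-1-\alpha}1_{]\theta/2,u[}(x)\,dx$, $u\in[\theta,\infty]$, and their reflections. The total mixing weight lies between $c\eta_i$ and $C\eta_i$. In particular $\int|x|\,d\lambda_i\le C\eta_i$, and so
$$|\mathbb Ex_i-\mathbb E\bar x_i|\le C\eta_i,\qquad\max_i\mathbb E|\bar x_i|=o(1). \tag{13}$$

For small $\delta$ we have $\eta_i\le\mathbb P(|x_i|>\theta/2)\le2\,\mathbb P(|x_i-x_i'|>\theta/4)$. If a union of independent events has probability $P\le1/2$, their probabilities sum to at most $2P$. Hence (10) and (9) give
$$\eta:=\sum_i\eta_i\le16\,\mathbb P(|Y|>\theta/8),\qquad\text{so that}\quad\eta=o(1)\ \text{ and }\ \eta\le CT(w). \tag{14}$$

Finally, let $\bar Y=\sum_i(w_im_i+\bar x_i)e_i$ and $s=\mathbb E|\bar Y|^2$. By (12) and (14), $\mathbb P(|\bar Y|>\delta)\le2\delta$. The centered summands are independent and bounded by $2\theta$, so expanding the fourth power gives $\mathbb E|\bar Y|^4\le C(s+1)^2$. By the Cauchy–Schwarz inequality, $s\le\delta^2+C\sqrt\delta\,(s+1)$. Together with (13) this yields
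$$\mathbb E|\bar Y|^2=o(1),\qquad|\mathbb EY|=o(1). \tag{15}$$

### 4.2 Curvature of the exceedance probability

**Proposition 6.** *There is $\varepsilon_0=\varepsilon_0(\alpha,K,\rho)>0$ such that, if $T(w)\le\varepsilon_0$ and no $w_i$ is zero, then for all $v\in\mathbb R^d$*
$$T''(w;v)\ge c\sum_i\eta_i\,(v_i/w_i)^2-C\eta\,|\mathbb EY(v)|^2. \tag{16}$$
*If $\rho\kappa(\alpha)<1$, then moreover $T''(w;v)\ge0$.*

*Proof.* Put $b_i=v_i/w_i$ and
$$\bar V=\sum_ib_i(w_im_i+\bar x_i)e_i,\qquad N_i=\mathbb E|\bar V|^2+b_i^2,\qquad N=\sum_i\eta_iN_i .$$
Expanding the product of the measures (12), we get $T''(w;v)=\prod_i(1-\eta_i)\sum_JI_J$. Here $J$ runs over the subsets of $\{1,\dots,d\}$, and
$$I_J=\int\mathbb E\,H\Big(\bar Y+\sum_{i\in J}(x_i-\bar x_i)e_i\Big)\Big[\bar V+\sum_{i\in J}b_i(x_i-\bar x_i)e_i\Big]\prod_{i\in J}\frac{\lambda_i(dx_i)}{1-\eta_i}.$$
By (14), the prefactor lies in $[1/2,1]$.

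*No large jump.* Let $W(s)=\mathbb E[|\bar V|^2;|\bar Y|>s]$. By (15) and the choice of $\theta$, Lemma 5 applies and gives
$$W(r/2)\le o(1)\,W(t/150)\le o(1)\,\mathbb E|\bar V|^2. \tag{17}$$
The matrix $H(y)$ is bounded everywhere, nonnegative for $|y|\le r/2$, and at least $c$ times the identity for $t/150\le|y|\le r/2$. Hence, for small $\delta$,
$$I_\emptyset\ge c\,W(t/150)-C\,W(r/2)\ge0 .$$

*At least two large jumps.* Let $|J|=n\ge2$. On the support of $\lambda_i$ we have $|x_i-\bar x_i|\le3|x_i|$. The vector in square brackets thus has squared norm at most $(n+1)\big(|\bar V|^2+9\sum_{i\in J}b_i^2x_i^2\big)$. In the term containing $b_i$, integrate first in $x_i$ and use (6). This gives
$$|I_J|\le C(n+1)2^n\prod_{j\in J}\eta_j\sum_{i\in J}N_i .$$
Summing,
$$\sum_{|J|\ge2}|I_J|\le CN\sum_{n\ge2}\frac{(n+1)2^n\eta^{n-1}}{(n-1)!}=o(1)\,N .$$

*Exactly one large jump.* Put $Y_i=\bar Y-\bar x_ie_i$ and $V_i=\bar V-b_i\bar x_ie_i$. Then $I_{\{i\}}$ is a mixture of the numbers $\mathbb EF_{Y_i,u}(V_i,b_i)$, with $e=\pm e_i$ and total weight between $c\eta_i$ and $C\eta_i$.

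The quantities $|V_i|^2+b_i^2$ and $|\bar V|^2+b_i^2$ agree up to a factor of two, and $|\bar Y|\le r/2$ implies $|Y_i|\le r$. By (15) and (17),
$$\mathbb E\big[|V_i|^2+b_i^2;\,|\bar Y|>r/2\big]=o(1)\,N_i. \tag{18}$$
In view of (6), the event $\{|\bar Y|>r/2\}$ contributes only $o(1)N_i$ to $\mathbb EF_{Y_i,u}(V_i,b_i)$.

Suppose first that $\rho\kappa(\alpha)<1$. We check condition (b) of Lemma 4, which is trivial if $\rho=1$. If $\rho<1$, write $V_i=U+b_iw_im_ie_i$, with $U$ in the span of the $e_j$, $j\ne i$. By (11) we may assume $|w_i|m_i\le r$. Then
$$|\langle V_i,e_i\rangle|\le\sqrt\rho\,|U|+r|b_i|\le\sqrt\rho\,|V_i|+2r|b_i|,$$
as required. Lemma 4 and (18) give $I_{\{i\}}\ge c\eta_iN_i$. Altogether $\sum_JI_J\ge(c-o(1))N\ge0$, which is the second assertion.

In general we write
$$F_{y,u}(V,b)=F_{y,u}(V,0)+F_{y,u}(0,b)+2b\langle B_u(y),V\rangle,\qquad B_u(y)=\int_{\theta/2}^uH(y+xe)\,e\,x^{-\alpha}dx .$$
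By Lemma 4(a) and (18), the first two terms together contribute at least $cN_i$ to the expectation. Since $\alpha>1$, the function $B_u$ is bounded and Lipschitz, uniformly in $u$. Also $\mathbb E|Y_i-\mathbb EY_i|^2\le\mathbb E|\bar Y|^2=o(1)$. Comparing $B_u(Y_i)$ with $B_u(\mathbb EY_i)$ and using (13), we obtain
$$\big|\mathbb E\langle B_u(Y_i),V_i\rangle\big|\le C|\mathbb EV_i|+o(1)N_i^{1/2}\le C|\mathbb E\bar V|+o(1)N_i^{1/2}.$$
By Young's inequality, $I_{\{i\}}\ge\eta_i\big(cN_i-C|\mathbb E\bar V|^2\big)$. By (13) again,
$$|\mathbb E\bar V-\mathbb EY(v)|\le C\sum_i\eta_i|b_i|\le C(\eta N)^{1/2}.$$
Hence $\sum_JI_J\ge(c-o(1))N-C\eta|\mathbb EY(v)|^2$, which implies (16). ∎

### 4.3 Proof of Theorem 1(i) and (ii)

Choose $\alpha'\in\,]1,\alpha[$, with $\rho\kappa(\alpha')<1$ in case (ii). By Appendix A, the results of §§4.1–4.2 apply with $\alpha'$ in place of $\alpha$, uniformly over $\mathcal M$.

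Let $T(w),T(\tilde w)\le\varepsilon\le\varepsilon_0/2$, and put $w_\lambda=(1-\lambda)w+\lambda\tilde w$ for $\lambda\in[0,1]$. A union bound gives $T(w_\lambda)\le2\varepsilon$. Delete the coordinates in which both $w$ and $\tilde w$ vanish, which does not increase any $\rho_i$. Proposition 6 then applies at all but finitely many points of the segment.

In case (ii), since $T$ is $C^1$, the function $\lambda\mapsto T(w_\lambda)$ is convex. Thus $\{T\le\varepsilon\}$ is convex, and (ii) is proved.

For (i), put $\ell=\log(1/\varepsilon)$. By (15) there is a fixed $\delta_0>0$ such that $\delta_0$-small portfolios satisfy $|\mathbb EY|\le1$. Define $s$ by $\psi(s)=\varepsilon/\delta_0$, so that $s^2\sim1/(2\ell)$ as $\varepsilon\to0$. By (9), the portfolio $\delta_0w/s$ is $\delta_0$-small, whence $|\mathbb EY(w)|\le s/\delta_0$. The same holds for $\tilde w$.

Now (14) and (16) give $T''(w_\lambda;\tilde w-w)\ge-C\varepsilon/\ell$. For small $\varepsilon$ it follows that
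$$T(w_\lambda)\le(1-\lambda)T(w)+\lambda T(\tilde w)+C_1\lambda(1-\lambda)\,\varepsilon/\ell. \tag{19}$$
In particular $T(w_\lambda)\le\varepsilon(1+C_1/\ell)$. Apply (19) again, to the segment from $w_\lambda$ to $0$ and with $2\varepsilon$ in place of $\varepsilon$. For $\gamma=2C_1/\ell$ and small $\varepsilon$ we get
$$T\big((1-\gamma)w_\lambda\big)\le\varepsilon\big(1+C_1/\ell-\gamma+3C_1\gamma/\ell\big)\le\varepsilon .$$
So every convex combination of two points of $\{T\le\varepsilon\}$ has VaR at most $1/(1-\gamma)$. By homogeneity, $1+D_\beta(X)\le1/(1-\gamma)$, which proves (i). ∎

### 4.4 Proof of Theorem 1(iii)

The example combines a long-short pair with a position in a broad index.

Choose $\varrho\le\rho$ with $\varrho<1$ and $\varrho\kappa(\alpha)>1$. Let all tail indices equal $\alpha$, and let $G_i=\sqrt\varrho\,Z+\sqrt{1-\varrho}\,Z_i$ with independent standard normal $Z,Z_1,Z_2,\dots$ Then $\rho_i\le\varrho$, so $(X_1,\dots,X_d)\in\mathcal M$ for every $d$. By the law of large numbers,
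$$\frac1{(d-2)\sqrt\varrho\;\mathbb ES_1}\sum_{i=3}^dX_i\longrightarrow Z\qquad\text{a.s.} \tag{20}$$

We first work with $(Z,X_1,X_2)$. Represent $Z,G_1,G_2$ by linearly independent unit vectors $e_0,e_1,e_2$, with $\langle e_0,e_1\rangle=\langle e_0,e_2\rangle=\sqrt\varrho$. By (5) there is $b$ such that $F_\infty(e_0,b)<0$, both for $e=e_1$ and for $e=e_2$. Consider
$$L_{h,y}=yZ+h(1+by)X_1-h(1-by)X_2,\qquad\tau(h,y)=\mathbb P(|L_{h,y}|>1).$$
Exchanging $X_1$ and $X_2$ and changing the overall sign shows that $\tau$ is even in $y$. Moreover $\partial_y^2\tau=\mathbb E\,\Phi_y(hS_1,hS_2)$, where
$$\Phi_y(x)=H\big(ye_0+(1+by)x_1e_1-(1-by)x_2e_2\big)\,[e_0+bx_1e_1+bx_2e_2].$$
For small $|y|$ the argument of $H$ has norm comparable to $|y|+|x|$. By (3), the functions $\Phi_y$ are uniformly bounded, and for some $c_1>0$
$$|\Phi_y(x)|\le C\big(|x|^{\alpha+1}+e^{-c_1/y^2}\big).$$
Define $y_h>0$ by $e^{-c_1/y_h^2}=h^{\alpha+1}$. Let $P_h=\mathbb P(hS_1>1)$, which is asymptotic to a constant times $h^\alpha$.

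Outside every ball around the origin, the law of $(hS_1,hS_2)$ divided by $P_h$ converges weakly, as $h\to0$, to the measure with density $\alpha x^{-1-\alpha}$ on each positive half-axis. The integral of $|x|^{\alpha+1}$ over $\{|x|\le s\}$ against this normalized law is at most $Cs$. Since $\Phi_y\to\Phi_0$ locally uniformly as $y\to0$, it follows that
$$\partial_y^2\tau(h,y)/P_h\longrightarrow2\alpha F_\infty(e_0,b)<0\qquad\text{uniformly for }|y|\le y_h .$$
The same argument, applied to $\psi(R)$ and $R\psi'(R)$, shows that $\tau(h,0)/P_h$ and $h\,\partial_h\tau(h,0)/P_h$ have finite positive limits.

Hence there are $c_2,c_3>0$ such that, for all small $h$,
$$\tau(h,\pm y_h)\;<\;\varepsilon(h):=\tau(h,0)-c_2P_hy_h^2\;<\;\tau\big((1-c_3y_h^2)h,\,0\big). \tag{21}$$
At the level $\beta=1-\varepsilon(h)/2$, the two losses $L_{h,\pm y_h}$ have VaR at most $1$. Their average $L_{h,0}$ has VaR at least $1/(1-c_3y_h^2)$.

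The laws involved are continuous, so the strict inequalities (21) persist when $Z$ is replaced by the average in (20), for $d$ large. Therefore $D_\beta(\mathcal M)\ge c_3y_h^2$. Finally, $\varepsilon(h)$ is continuous and of order $h^\alpha$. It thus takes every sufficiently small value, and $y_h^2$ has order $1/|\log\varepsilon(h)|$. ∎

*Remark 7.* In the Student case, $(Z,X_1,X_2)$ is itself $t$-like, with degrees of freedom $(\infty,\alpha,\alpha)$. For $\alpha=2.5$ and $\varrho=0.95$ it is a single three-dimensional law, with finite variances, whose VaR fails to be subadditive at every sufficiently high level. There is no conflict with the asymptotic results in §1, because the portfolios depend on the level.

### 4.5 Extensions

For stable-like factors, violations at high levels require a large dimension.

**Proposition 8.** *Let $1<\alpha\le\bar\alpha<2$. There is $c>0$ such that $D_\beta(X)=0$ for every $d$-dimensional stable-like vector with indices in $[\alpha,\bar\alpha]$, whatever its matrix $Q$, provided $1-\beta\le c\,d^{\,1-\bar\alpha}$.*

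*Proof.* By Appendix A we may take $m_i=0$, and $\eta_i\ge\mathbb P(|w_i|S_i>\theta)\ge c|w_i|^{\bar\alpha}$ when $T(w)$ is small. With $b_i=v_i/w_i$, the inequalities of Cauchy–Schwarz and Jensen give
$$\eta\,|\mathbb EY(v)|^2\le C\eta\Big(\sum_i|b_i|\eta_i^{1/\bar\alpha}\Big)^2\le C\big(\eta\,d^{\,\bar\alpha-1}\big)^{2/\bar\alpha}\sum_i\eta_ib_i^2 .$$
By (14) and (16), $T''(w;v)\ge0$ as soon as $T(w)\,d^{\,\bar\alpha-1}$ is small. We conclude as in §4.3. ∎

## 5 Multivariate meta-stable and meta-$t$ risk factors

### 5.1 Description of the models

Let $(G_1,G_2)$ be standard bivariate normal with correlation $\varrho$. Let $S$ be one independent scale, of Student or stable type, or constant. With $F_0$ the distribution function of $SG_1$, put
$$X^{(\varrho)}_i=F_i^{-1}\big(F_0(SG_i)\big),\qquad i=1,2,$$
where $F_1,F_2$ are Student or non-Gaussian symmetric stable distribution functions. Constant $S$ gives the Gaussian copula, which performed well in the backtests of [15].

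### 5.2 Failure of subadditivity

**Proposition 9.** *Suppose that $F_1$ and $F_2$ have tail indices $\alpha_1<\alpha_2<\infty$. There are $c>0$ and $\beta_0<1$ such that $\liminf_{\varrho\uparrow1}D_\beta(X^{(\varrho)})\ge c$ for every $\beta\in[\beta_0,1[$.*

*Proof.* Let $u_i(s)=F_i^{-1}(1-s/2)$, so that $u_i(\varepsilon)$ is the VaR of the $i$-th factor. As $\varrho\uparrow1$, $X^{(\varrho)}$ converges in law to $X=\pm(u_1(U),u_2(U))$, with $U$ uniform on $]0,1[$ and an independent sign.

Put $k=\alpha_1/\alpha_2$ and $g(s)=s^{-1/\alpha_2}-k\,s^{-1/\alpha_1}$. The function $g$ increases from $-\infty$ to $1-k$ on $]0,1]$, and then decreases to $0$. The set $\{|g|\ge1-k\}$ therefore has Lebesgue measure less than one. Choose $c\in\,]0,(1-k)/2[$ such that $\{|g|\ge1-k-2c\}$ has measure less than $1-c$.

The loss $L=X_2/u_2(\varepsilon)-kX_1/u_1(\varepsilon)$ satisfies $|L|=|g_\varepsilon(U/\varepsilon)|$, where
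$$g_\varepsilon(s)=\frac{u_2(\varepsilon s)}{u_2(\varepsilon)}-k\,\frac{u_1(\varepsilon s)}{u_1(\varepsilon)} .$$
The $u_i$ are monotone and regularly varying at zero, so $g_\varepsilon-g\to0$ uniformly on $[c,1/\varepsilon]$. Hence $\mathbb P(|L|\ge1-k-c)<\varepsilon$ for small $\varepsilon$.

By the portmanteau theorem, the same inequality holds for $X^{(\varrho)}$ when $\varrho$ is close to one. Then $L$ has VaR at most $1-k-c$, and $kX_1/u_1(\varepsilon)$ has VaR $k$, while their sum has VaR $1$. So $1+D_\beta(X^{(\varrho)})\ge1/(1-c)$. ∎

## 6 Concluding remarks

Random scales and copulas can produce the same marginals, but they differ in what they imply for VaR. With random scales, the worst violation of subadditivity tends to zero uniformly in the dimension, and it vanishes above a fixed level when $\rho\kappa(\alpha)<1$. With elliptical copulas, unequal tail indices and unrestricted correlation, it stays bounded away from zero, however large the indices are.

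Three questions remain open. The level $\beta_0$ comes from compactness arguments, and we do not claim that it lies below $0.99$. In the critical case $\rho\kappa(\alpha)=1$ we have only the upper bound in Theorem 1(i). Finally, our positive results cover linear portfolios, including the delta approximation of option positions, but not the quadratic approximation also used in [15].

## A Regularity of Student and stable scales

Fix $1<\alpha'<\alpha$. Where $p>0$, condition (R1) with index $\alpha'$ reads $-(s-m)p'(s)/p(s)\ge1+\alpha'$.

### A.1 Student scales

For $\nu=\infty$ take $m=1$ and $\sigma=0$. For $\alpha\le\nu<\infty$, the density of $S$ is proportional to $s^{-1-\nu}e^{-\nu/(2s^2)}$. With $m=1$ and $x=1-1/s$,
$$-(s-1)\,p'(s)/p(s)=x+\nu x^2(2-x)=:E(x).$$
Choose $x_0\in\,]0,1[$ such that $x+\alpha x^2(2-x)\ge1+\alpha'$ on $[x_0,1]$. Put $\sigma=C_0/\sqrt\nu$, where $C_0=\sqrt{1+\alpha}/(1-x_0)$.

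If $s>1+\sigma$, then either $x\ge x_0$ and $E\ge1+\alpha'$, or $x\ge(1-x_0)\sigma$ and $E\ge\nu x^2\ge1+\alpha$. If $0<s<1-\sigma$, then $x<-\sigma$ and $E\ge2\nu x^2-|x|\ge\nu x^2\ge1+\alpha$. This proves (R1).

The laws of $\sqrt\nu\,(S-1)$ are atomless, depend continuously on $\nu$, and converge to $N(0,1/2)$ as $\nu\to\infty$. By compactness, the first part of (R2) holds with a common $K$. The second part follows from $\mathbb P(S\ge1/\sqrt2)\ge1/2$, which is Markov's inequality.

### A.2 Stable scales

The series for positive stable densities [8, §XVII.6] shows that $S_i$ has density
$$p(s)=\frac2\pi\sum_{k\ge1}(-1)^{k+1}\frac{\Gamma(k\alpha_i/2+1)}{k!}\sin\frac{k\pi\alpha_i}2\;s^{-k\alpha_i-1}.$$
For $\alpha_i\in[\alpha,\bar\alpha]$ the coefficients are uniformly bounded, and the first one is bounded away from zero. Thus, uniformly in $\alpha_i$, the tail $\mathbb P(S_i>s)$ has order $s^{-\alpha_i}$ and $-sp'(s)/p(s)\to1+\alpha_i$ as $s\to\infty$.

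So (R1) holds with $m=0$ and a common $\sigma$. Condition (R2) follows by compactness, since the laws are atomless and continuous in $\alpha_i$.

## References

[1] P. Artzner, F. Delbaen, J.-M. Eber, and D. Heath, *Coherent measures of risk*, Math. Finance **9** (1999), 203–228.

[2] S. G. Bobkov, *Convex bodies and norms associated to convex measures*, Probab. Theory Related Fields **147** (2010), 303–332.

[3] Y. Chen, K. C. Cheung, H. K. Ling, Q. Tang, and S. C. P. Yam, *Asymptotic diversification of Value-at-Risk with heterogeneous tails*, arXiv:2611.41694.

[4] Y. Chen, L. Lin, and R. Wang, *Universal Value-at-Risk superadditivity*, arXiv:2606.22884.

[5] J. Daníelsson, B. N. Jorgensen, G. Samorodnitsky, M. Sarma, and C. G. de Vries, *Fat tails, VaR and subadditivity*, J. Econometrics **172** (2013), 283–291.

[6] P. Embrechts, D. D. Lambrigger, and M. V. Wüthrich, *Multivariate extremes and the aggregation of dependent risks: examples and counter-examples*, Extremes **12** (2009), 107–127.

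[7] P. Embrechts, A. J. McNeil, and D. Straumann, *Correlation and dependence in risk management: properties and pitfalls*, in: Risk Management: Value at Risk and Beyond, Cambridge Univ. Press, 2002, 176–223.

[8] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.

[9] C. Gouriéroux, J.-P. Laurent, and O. Scaillet, *Sensitivity analysis of Values at Risk*, J. Empirical Finance **7** (2000), 225–245. (The approach to convexity through second derivatives in the weights, followed in §2.3, appears there.)

[10] J. Hoffmann-Jørgensen, *Sums of independent Banach space valued random variables*, Studia Math. **52** (1974), 159–186.

[11] R. Ibragimov, *Portfolio diversification and value at risk under thick-tailedness*, Quant. Finance **9** (2009), 565–580.

[12] Y. Laguel, W. van Ackooij, J. Malick, and G. Ramalho, *On the convexity of level-sets of probability functions*, arXiv:2102.04052.

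[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[14] G. Mainik and L. Rüschendorf, *On optimal portfolio diversification with respect to extreme risks*, Finance Stoch. **14** (2010), 593–623.

[15] C. Marinelli, S. d'Addona, and S. T. Rachev, *Multivariate heavy-tailed models for Value-at-Risk estimation*, arXiv:1005.2862.

[16] H. Zhang and A. Lisser, *Eventual convexity for separable chance constraints with skewed generalized hyperbolic random variables*, arXiv:2609.15403.
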